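# Arrow Overlays: Applying Powers of Minor-Free Sparse Matrices with Fewer Arithmetic Operations than Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying a vector $T$ times by a sparse $n\times n$ matrix takes $\Theta(nT)$ operations. We show that this cost is not inherent when the graph of the matrix is planar or excludes a fixed minor. For every such matrix $A$, over any field, and every polynomial $q$ of degree at most $T\le n$, we compute $q(A)x$ deterministically with $\tilde O(nT^{0.98})$ exact field operations. The entries and vertex degrees are arbitrary. The count includes all numerical preprocessing. It excludes a polynomial-time analysis of the sparsity pattern, which takes near-linear time for planar graphs. The algorithm uses fast matrix multiplication, and any exponent below $1$ would imply a subcubic algorithm for dense products. With many right-hand sides, we obtain polynomial savings on all graph classes with strongly sublinear separators. For minor-free matrices and a fast memory of $M$ words, we also compute $A^Tx$ with $\tilde O(n+nT/M^{1/3})$ transfers, where the previous exponent for planar graphs was $1/4$.

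## 1 Introduction

Krylov methods, explicit time stepping, random walks and polynomial graph filters all multiply by one sparse matrix many times. Gianinazzi et al. [11] study this iteration for a dense operand with $k$ columns. They split the matrix into permuted *arrow matrices*, whose nonzeros lie in a narrow border and near the diagonal. This reduces the communication per step for planar and other minor-free graphs.

Earlier work lowers the cost of the iteration in two ways. Reordering and communication-avoiding methods move less data [7, 11, 16, 18], but still perform $\Omega(nT)$ operations per column. Algebraic methods save operations, but need special structure such as translation invariance or a narrow band [1, 6, 12]. We know of no published bound $nT^{1-\varepsilon}$ that holds for all planar matrices.

We prove such a bound for every matrix whose graph excludes a fixed minor (Theorem 1). For $T\le n$, we compute $q(A)x$ for any $q$ of degree at most $T$ with
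$$\tilde O(nT^{0.98})$$
field operations. The same bound holds for all moments $y^\top A^tx$ with $t\le T$. Once $T$ exceeds a polylogarithm of $n$, the average step costs less than reading the matrix.

The idea is to trade sequential steps for width. Performing $\tau$ steps amounts to solving a system with $I-zA$ modulo $z^\tau$. An *arrow overlay* splits this system into many independent ones, coupled through thin borders. We rewrite each of them with small dense blocks of low polynomial degree. Montgomery's batch inversion identity [22] then solves $L$ *different* systems with one shared inverse, provided that each system matrix is multiplied by $L$ vectors twice. On dense blocks, rectangular matrix multiplication makes the additional vectors almost free.

We prove three further results.

- For $k$ columns and any class with $O(n^\sigma)$-separators, $\sigma<1$, we save a factor $\min(T,k)^{\Omega(1)}$ up to logarithms (Theorem 2). This includes three-dimensional grids.
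- A bound $\tilde O(nT^\gamma)$ for planar matrices gives $m\times m$ matrix multiplication in $\tilde O(m^{2+\gamma})$ operations (Theorem 3).
- With classical arithmetic, overlays compute $A^Tx$ for minor-free matrices with $\tilde O(n+nT/M^{1/3})$ transfers (Theorem 4). Leiserson, Rao and Toledo [18] obtained $O(n+nT\sqrt{\log n}/M^{1/4})$ for planar graphs.

All results concern linear iterations in exact arithmetic. They do not cover nonlinear activations, bit growth or numerical stability. The constants in Theorems 1 and 2 are far too large for practical use.

## 2 Background

**Graphs.** The graph $G$ of a matrix $A$ has vertex set $V=\{1,\dots,n\}$ and an edge $uv$ if $u\ne v$ and $A_{uv}$ or $A_{vu}$ is nonzero. We write $\mathcal B_G(U,j)$ for the set of vertices within distance $j$ of $U$.

A subgraph-closed class has *$n^\sigma$-separators* if every member $G$, with any nonnegative vertex weights, has a vertex partition $Z,U_1,U_2$ such that $|Z|=O(|V(G)|^\sigma)$, no edge joins $U_1$ to $U_2$, and each $U_i$ has at most $2/3$ of the weight. For $\sigma<1$, such graphs have linearly many edges [19].

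We call two kinds of classes *admissible*:

- the $K_h$-minor-free graphs, for fixed $h$;
- the *stencil graphs* of fixed radius $\rho$, whose vertices are given points of $\mathbb Z^2$ and whose edges have $\ell_\infty$-length at most $\rho$.

Both have $n^{1/2}$-separators. For the first kind, see [2]. For the second, group the columns into layers of width $\rho$ and delete the smallest residue class of layers modulo $\lceil\sqrt n\rceil$. If a remaining strip has more than half the weight, cut it with $\rho$ rows at its weighted median.

**Matrices.** Entries lie in an arbitrary field $\mathbb F$. We write $A_{UW}$ for a submatrix, and extend blocks by zeros when adding them. The iterates $A^tx$ are the coefficients of the formal power series $(I-zA)^{-1}x$.

**Model of Computation.** We count field operations and zero tests. A *symbolic phase*, which sees only the graph and the parameters, is not counted. For admissible classes it takes polynomial time.

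The notation $\tilde O$ hides powers of $\log n$, where $n$ is always the order of the input matrix, and constants depending on the class. We abbreviate $O^*(f)=\tilde O(T^{0.001}f)$.

**Dense Kernels.** Let $\mathsf{MM}(a,\beta)$ be the cost of multiplying an $a\times a$ matrix by an $a\times\beta$ matrix with a bilinear algorithm. Put $\omega=2.375$. The following hold over every field.

- **(K1)** Products, inverses, row rank profiles and characteristic polynomials of matrices of order $a$ cost $\tilde O(a^\omega)$ [15, 27].
- **(K2)** $\mathsf{MM}(a,\beta)=O(a^{2.001})$ for $\beta\le a^{5/16}$. This phenomenon is due to Coppersmith [5], and the range follows from the bound $\alpha>0.32$ on the dual exponent [27].
- **(K3)** For each $\gamma>0$ there is a $\kappa$ such that $\mathsf{MM}(a,\beta)=O(a^{1+\gamma}\beta)$ for $\beta\ge a^\kappa$ [21].
- **(K4)** Polynomials of degree less than $w$ can be multiplied and divided in $\tilde O(w)$ operations [4]. A matrix product with such entries therefore costs $\tilde O(w\,\mathsf{MM}(a,\beta))$.

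## 3 Related Work

**Arrow Matrices.** The decomposition of [11] represents $A$ exactly and accelerates each product separately. An overlay instead represents the first $\tau$ powers of $A$, using copies of vertices and nested borders.

**Matrix Powers Kernels.** Overlapping subdomains allow several steps per exchange of data [7]. Blocking covers [18] handle graphs of small diameter by treating a few vertices symbolically. Knight, Carson and Demmel [16] extend this to low-rank couplings. Our overlays are a recursive form of blocking covers and resemble Dvořák's overlays [8]. Their construction adapts the separator algorithm of Plotkin, Rao and Smith [25].

**Structured Matrices.** Fourier methods accelerate spatially uniform stencils [1], including on moving intervals [12]. Near-linear Krylov products are known for certain banded and structured matrices [6]. Dense Krylov iterates can be computed at about the cost of matrix multiplication [15, 23].

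**Sparse Solvers.** Nested dissection [19] applies to $I-zA$, but carrying $T$ coefficients for each vertex already costs $\Omega(nT)$. Block Krylov solvers [9, 24] benefit from fast dense products, but still generate their iterates by sparse multiplication.

**Algebraic Tools.** We use matrix fraction descriptions from control theory [14], Keller-Gehrig's doubling [15], and Storjohann's splitting of rows of unequal degree [26]. Montgomery's identity [22] is usually applied to scalars. The new step is to combine its matrix form with (K2), so that unrelated subdomains share the sequential part of their work.

## 4 Arrow Overlays and Port Systems

### 4.1 Arrow Overlays

A *$\tau$-step arrow overlay* of $A$ consists of a matrix $\hat A$ indexed by a set $\hat V$ of *copies*, maps $\pi:\hat V\to V$ and $o:V\to\hat V$ with $\pi(o(v))=v$, and a partition of $\hat V$ into *bags* indexed by the nodes of a rooted binary tree. We require:

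- **(O1)** $(A^jx)_v=(\hat A^j(x\circ\pi))_{o(v)}$ for all $x$, $v$ and $0\le j\le\tau$.
- **(O2)** Every nonzero of $\hat A$ has its row and column in bags on a common root-to-leaf path.
- **(O3)** On the union of the bags of such a path, $\pi$ is injective and maps edges to edges of $G$.

The *border* $W$ of a leaf bag $J$ is the union of the bags above it. The *width* $b$ is the largest size of a border.

Let $\Gamma$ be the union of all non-leaf bags, and let $K_J=(I-z\hat A_{JJ})^{-1}$. Eliminating the leaves from $(I-z\hat A)\hat u=\hat f$ gives
$$\hat S\hat u_\Gamma=\hat f_\Gamma+\sum_J z\hat A_{WJ}K_J\hat f_J,\qquad \hat u_J=K_J(\hat f_J+z\hat A_{JW}\hat u_W),\tag{1}$$
where
$$\hat S=I-z\hat A_{\Gamma\Gamma}-z^2\sum_J\hat A_{WJ}K_J\hat A_{JW}.$$

The matrix $\hat S$ satisfies (O2) and equals $I$ modulo $z$. If we eliminate descendants before ancestors, every pivot is a unit, and its remaining row and column lie within its own bag and the bags above it. Hence the LU factors of $\hat S$ have $O(|\Gamma|b)$ entries and take $O(|\Gamma|b^2)$ power series operations to compute.

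### 4.2 Reduction to Ports

Fix a class with $n^\sigma$-separators, $0<\sigma<1$. A *$d$-division of size $\nu$* consists of a set $Y$ of $\tilde O(\nu d^\sigma)$ *ports* and a partition of the other vertices into $\tilde O(\nu)$ *regions*. No edge joins two regions. Each region $R$ has $\tilde O(d)$ vertices and a set $\partial R\subseteq Y$ of $\tilde O(d^\sigma)$ neighbors.

Define
$$K_R=(I-zA_{RR})^{-1},\qquad H_R=A_{\partial R,R}K_RA_{R,\partial R},\qquad S=I-zA_{YY}-z^2\sum_RH_R .$$
Then $S^{-1}=((I-zA)^{-1})_{YY}$. The history $u=((I-zA)^{-1}x)_Y$ of the ports satisfies
$$Su=x_Y+z\sum_RA_{\partial R,R}K_Rx_R.\tag{2}$$
This history is all that we need to compute.

**Lemma 1.** *Consider a $d$-division of size $n/d$, with $d,T\le n$. After $\tilde O(nd^{\omega-1})$ operations on $A$, computing $q(A)x$ for $\deg q\le T$ requires one solve with $S$ modulo $z^{T+1}$ and $\tilde O(nd+nTd^{\sigma-1})$ further operations. The same holds for computing all $y^\top A^tx$ with $t\le T$.*

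*Proof.* For each region, put $B=A_{RR}$ and precompute its characteristic polynomial $\chi$ by (K1).

The matrix $\det(I-zB)K_R$ has degree less than $|R|$. So, for a constant vector $a$, each entry of $A_{\partial R,R}K_Ra$ is determined by $\chi$ and its first $|R|$ coefficients. We obtain these coefficients with $|R|$ sparse products and extend each series by (K4). The cost is
$$\tilde O(d^2+d^\sigma T).\tag{3}$$
This gives the right-hand side of (2). Solve for $u=\sum_iu^{(i)}z^i$.

On the ports, $q(A)x$ equals $\sum_iq_iu^{(i)}$. On a region, unrolling the iteration gives
$$(q(A)x)_R=q(B)x_R+\sum_{v\in\partial R}\psi_v(B)A_{R,v},\qquad \psi_v(\xi)=\sum_{i,j\ge0}q_{i+j+1}u^{(i)}_v\xi^j .$$
Each $\psi_v$ takes one polynomial product. Reduce $q$ and all $\psi_v$ modulo $\chi$, and evaluate the whole expression by one Horner scheme. It has $|R|$ steps of cost $\tilde O(d)$, so (3) bounds the cost again.

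The moments are the coefficients of
$$y_Y^\top u+\sum_R\big(y_R^\top K_Rx_R+z\,(y_R^\top K_RA_{R,\partial R})\,u_{\partial R}\big).$$
The series involving $K_R$ are computed as above, using $B^\top$. Summing (3) over the regions proves the lemma. ∎

### 4.3 Port Systems

Now let $\sigma=1/2$ and $d=r^2$. Written out to order $w$, the series $H_R$ has about $r^2w$ coefficients, which is as costly as stepping through the region. We replace it by equations with about $r^3$ coefficients, independently of $w$.

**Lemma 2.** *For each region, $\tilde O(r^{2\omega})$ operations yield polynomial matrices $D_R,E_R$ with $D_R(0)$ invertible and $D_RH_R=E_R$. If $r\le T$ and $\beta\lceil w/r\rceil\le r^{5/16}$, then multiplying either matrix by $\beta$ vectors of degree less than $w$ costs $O^*(r^3)$.*

*Proof.* Let $B=A_{RR}$, and let $c_1,\dots,c_p$ be the rows of $C=A_{\partial R,R}$. Order the vectors $c_iB^t$ first by $t$ and then by $i$. Call a vector *new* if it is outside the span of its predecessors. If $c_iB^t$ is not new, neither is $c_iB^{t+1}$. Let $e_i$ be the least $t$ for which $c_iB^t$ is not new. The new vectors are independent, so $\sum_ie_i\le|R|$.

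Expand $c_iB^{e_i}=\sum_{t,j}\gamma_{itj}\,c_jB^t$ in the new vectors preceding it, and set
$$(D_R)_{ij}=\delta_{ij}-\sum_t\gamma_{itj}z^{e_i-t}.$$
Then $D_R(0)$ is unit lower triangular. For $e\ge e_i$, the coefficient of $z^e$ in row $i$ of $D_RCK_R$ is
$$\Big(c_iB^{e_i}-\sum_{t,j}\gamma_{itj}c_jB^t\Big)B^{e-e_i}=0 .$$
Thus row $i$ of both $D_R$ and $E_R:=D_RH_R$ has degree at most $e_i$.

We find the new vectors by doubling. Those with $t<2^{l+1}$ are among those with $t<2^l$ and their products with $B^{2^l}$, and one row rank profile selects them. After $O(\log n)$ rounds, one linear solve gives all $\gamma_{itj}$. By (K1), this costs $\tilde O(r^{2\omega})$.

The coefficients $y_e$ of row $i$ of $D_RCK_R$ satisfy $y_e=y_{e-1}B+D_{i,e}C$, where $y_{-1}=0$ and $D_{i,e}$ is coefficient $e$ of row $i$ of $D_R$. Each of the $\sum_ie_i$ required coefficients, and its product with $A_{R,\partial R}$, costs $\tilde O(r^2)$. So $E_R$ costs $\tilde O(r^4)$.

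To multiply, cut every row into segments of $r$ consecutive coefficients. There are at most $p+\sum_ie_i/r=\tilde O(r)$ segments. Cut the vectors in the same way. It remains to multiply a matrix of order $\tilde O(r)$ by $\beta\lceil w/r\rceil$ columns, with all degrees below $r$, and to add shifted results. By (K2) and (K4), this costs $O^*(r^3)$. ∎

The *port system* $P$ is the polynomial matrix of the following equations in $u$ and $(g_R)_R$:
$$(I-zA_{YY})u-z^2\sum_Rg_R=f,\qquad D_Rg_R-E_Ru_{\partial R}=f_R .$$
The matrix $P(0)$ is block triangular and invertible. The solution is given by
$$u=S^{-1}\Big(f+z^2\sum_RD_R^{-1}f_R\Big),\qquad g_R=D_R^{-1}(f_R+E_Ru_{\partial R}).\tag{4}$$
In particular, $(P^{-1})_{YY}=((I-zA)^{-1})_{YY}$.

For a division of size $\nu$, the matrix $P$ has order $\tilde O(\nu r)$. Under the conditions of Lemma 2, multiplying it by $\beta$ vectors costs $O^*(\nu r^3)$, because the sparse block $A_{YY}$ contributes only $\tilde O(\nu r\beta w)$.

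### 4.4 Solving Many Systems at Once

Multiplication by a port system is cheap, even for many vectors. Solving with it is sequential. The following algorithm moves the sequential work of $L$ systems into one precomputed matrix.

**Algorithm 1: Batch Solve**

*Data:* invertible $P_1,\dots,P_L$, the matrix $Q=(P_L\cdots P_1)^{-1}$, and columns $f_1,\dots,f_L$.

*Result:* column $j$ holds $P_j^{-1}f_j$.

1. For $i=1,\dots,L$, multiply the columns $j<i$ by $P_i$.
2. Multiply all columns by $Q$.
3. For $i=1,\dots,L$, multiply the columns $j>i$ by $P_i$.

**Lemma 3.** *Let $P_1,\dots,P_L$ be invertible matrices of order $a$ over $\mathbb F[z]/(z^\tau)$. Suppose that each can be multiplied by $L$ vectors at cost $c$. After $\tilde O(L\tau a^3)$ preprocessing operations, Algorithm 1 computes all $P_j^{-1}f_j$ at cost $2Lc+\tilde O(\tau\,\mathsf{MM}(a,L))$.*

*Proof.* Column $j$ is multiplied by
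$$(P_{j-1}\cdots P_1)\,(P_1^{-1}\cdots P_L^{-1})\,(P_L\cdots P_{j+1})=P_j^{-1}.$$
Each $P_i$ is applied to two blocks of at most $L$ columns, and $Q$ is applied to one. Classical multiplication and Gaussian elimination compute $Q$. ∎

The matrices need not commute or share a sparsity pattern. We pad smaller matrices and incomplete groups with identities.

Finally, the usual divide-and-conquer method extends short solves to long ones.

**Lemma 4.** *Let $P(0)$ be invertible, let $\tau\le T$, and consider right-hand sides with at most $c$ power series entries. Suppose that applying $P^{-1}$ modulo $z^\tau$ costs at most $c\tau$, and applying $P$ modulo $z^w$ costs at most $cw$ for $w=2^j\tau\le4T$. Then applying $P^{-1}$ modulo $z^{T+1}$ costs $\tilde O(cT)$.*

*Proof.* To solve $Pv=f$ modulo $z^{2w}$, first compute $v_0=P^{-1}f\bmod z^w$. Write $f-Pv_0\equiv z^wf'\pmod{z^{2w}}$, and return $v_0+z^w(P^{-1}f'\bmod z^w)$. Each level of this recursion costs $O(cT)$. ∎

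## 5 Constructing the Decompositions

Divisions and overlays both come from weighted binary recursions with the following properties. The root has weight $m\le n^{O(1)}$, and only nodes heavier than a threshold $N\ge1$ are split. Each child has at most $3/4$ of its parent's weight. The two children together have at most $1+1/\log n$ times that weight.

We call such a recursion *balanced*. Its depth is $O(\log n)$. Therefore every level, and also the set of all leaves, has weight $O(m)$, and there are $\tilde O(1+m/N)$ nodes.

### 5.1 Divisions

The next lemma is a version of Frederickson's construction [10] with prescribed ports.

**Lemma 5.** *Let $G$ have at most $n$ vertices and belong to a class with $n^\sigma$-separators. For $1\le d\le n$ and $Y_0\subseteq V(G)$, there is a $d$-division of size $1+|V(G)|/d+|Y_0|/d^\sigma$ whose ports include $Y_0$.*

*Proof.* Put $\lambda=d^{1-\sigma}$. A *piece* is a pair $(R,F)$ of disjoint sets such that $F$ contains all outside neighbors of $R$. Vertices have weight $1$ in $R$ and weight $\lambda$ in $F$. Start with $(V(G)\setminus Y_0,Y_0)$, whose weight is $m\le|V(G)|+\lambda|Y_0|$.

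If a piece has weight $m'>Cd(\log n)^{1/(1-\sigma)}$, take a weighted separator $Z,U_1,U_2$ of $G[R\cup F]$. Replace the piece by the two pieces $(R\cap U_i,(F\cap U_i)\cup Z)$. For a large constant $C$, we have $\lambda|Z|\le m'/(12\log n)$, so the recursion is balanced.

The final sets $R$ are the regions, and the union of the final sets $F$ is $Y$. There are $\tilde O(1+m/d)$ pieces, each of weight $\tilde O(d)$, and $|Y|=O(m/\lambda)$. ∎

### 5.2 Thick Separators

To split $\tau$ steps between two sides, we need a separator whose removal leaves little weight close to both.

**Lemma 6.** *Let $G$ belong to an admissible class and have vertex weights $\mu\ge1$ of total $m\ge2$. For $\tau\ge1$ and $0<\delta\le1$, there is a partition $Z,U_1,U_2$ of $V(G)$ with*
$$|Z|=O(\tau\delta^{-1}\log m),\qquad \mu(U_1),\mu(U_2)\le\tfrac23m,\qquad \mu\big(U_2\cap\mathcal B_{G-Z}(U_1,2\tau)\big)\le\delta m .$$

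*Proof.* **Case $K_h$-minor-free.** Put $\ell=2\tau(1+\lceil\log_{1+\delta}m\rceil)$. Start with $U_2=V(G)$ and $U_1=Z=\emptyset$. We keep $Z$ partitioned into connected, pairwise adjacent *branch sets*, so there are fewer than $h$ of them. While $\mu(U_2)>2m/3$, apply the first applicable rule.

1. If a branch set has no neighbor in $U_2$, move it to $U_1$.
2. If two vertices are at distance more than $2\ell$ in $G[U_2]$, then one of their radius-$\ell$ balls has weight at most $\mu(U_2)/2$. Among the concentric balls of radii $0,2\tau,\dots,\ell-2\tau$, some ball $K$ satisfies $\mu(\mathcal B_{G[U_2]}(K,2\tau))\le(1+\delta)\mu(K)$, by the choice of $\ell$. Move $K$ to $U_1$.
3. Otherwise, join a vertex of $U_2$ to a neighbor of every branch set by shortest paths in $G[U_2]$. Move this vertex and these paths to $Z$ as a new branch set. It has at most $1+2h\ell$ vertices.

The process terminates with $|Z|=O(h^2\ell)$. If the last rule applied is 2, then $\mu(U_2)>m/3$ at the end. If it is 3, then $\mu(U_1)<m/3$. In both cases the partition is balanced as required.

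Let $v$ lie in the final set $U_2$, within distance $2\tau$ of $U_1$ in $G-Z$. A shortest such path stays in $U_2$ until its last vertex $u\in U_1$. Since $u$ has always had a neighbor in $U_2$, it was not moved by rule 1. So $u$ belongs to a ball $K$ of rule 2, and the whole path lay in $G[U_2]$ when $K$ was chosen. At that time, $v\in\mathcal B_{G[U_2]}(K,2\tau)\setminus K$. The total weight of such vertices $v$ is at most $\delta\sum_K\mu(K)\le\delta m$.

**Case stencil.** Use layers of $\rho$ columns, numbered so that the weighted median layer is $0$. Among the first $\lceil1/\delta\rceil$ positive multiples $a$ of $4\tau+1$, choose one for which the layers within $2\tau$ of $\pm a$ weigh at most $\delta m$. Cut the layers $-a,\dots,a$ with $\rho$ rows at their weighted median. The vertices removed form $Z$, and $|Z|=O(\tau/\delta)$.

The two outer parts and the two middle parts each weigh at most $2m/3$. They can therefore be grouped into two sides of weight at most $2m/3$. Any edge of $G-Z$ between the sides touches layer $a$ or $-a$, which gives the last inequality. ∎

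### 5.3 Overlays

**Lemma 7.** *Let the graph of $A$ belong to an admissible class and have weights $\mu\ge1$ of total $O(n)$. For $\tau\ge1$ and $2\le N\le n$, there is a $\tau$-step arrow overlay of width $O(\tau\log^3n)$ with $\tilde O(n/N)$ nodes, in which every leaf bag $J$ has $\mu(\pi(J))\le N$.*

*Proof.* Each node $t$ has a set $V_t$, and the root has $V$. If $\mu(V_t)\le N$, then $t$ is a leaf and we put $Z_t=V_t$. Otherwise, apply Lemma 6 to $G[V_t]$ with $\delta=1/(12\log n)$, obtaining $Z_t,U_1,U_2$. In the graph $G_t=G[V_t\setminus Z_t]$, define the *cores*
$$C_1=\mathcal B_{G_t}(U_1,\tau),\qquad C_2=V(G_t)\setminus C_1 .$$
Child $i$ receives the set $\mathcal B_{G_t}(C_i,\tau)$. The first set equals $\mathcal B_{G_t}(U_1,2\tau)$ and the second lies in $U_2$. Hence the recursion is balanced.

The bag of $t$ is $\{(t,v):v\in Z_t\}$, with $\pi(t,v)=v$. Each non-leaf bag has $O(\tau\log^2n)$ elements, which gives the size bounds.

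For $v\in V_t$, descend from $t$, always into the child whose core contains $v$, until reaching a node $t'$ with $v\in Z_{t'}$. Put $o(t,v)=(t',v)$ and $o(v)=o(\mathrm{root},v)$.

In row $(t,v)$ of $\hat A$, place each nonzero $A_{vu}$ as follows:

- in column $(t',u)$, if $u\in Z_{t'}$ for a proper ancestor $t'$ of $t$;
- in column $o(t,u)$, if $u\in V_t$;
- nowhere, otherwise.

Vertices of $Z_{t'}$ do not occur below $t'$. So these cases are exclusive, and (O2) and (O3) hold.

For (O1), say that $(t,v)$ has *lag at most $j$* if, for every proper ancestor $t'$ of $t$, the vertex $v$ is within distance $j$ in $G_{t'}$ of the core of the child leading to $t$. The copy $o(v)$ has lag $0$.

Suppose that $(t,v)$ has lag at most $j<\tau$ and $A_{vu}\neq0$. Follow the path from the root to $t$. At a proper ancestor $t'$ with $u\in V_{t'}\setminus Z_{t'}$, the vertex $u$ is within distance $j+1\le\tau$ of the relevant core, so it belongs to the next set on the path. Thus either $u$ enters some $Z_{t'}$ or $u\in V_t$. The entry $A_{vu}$ is therefore present. Its column has lag at most $j+1$, since any descent below $t$ stays inside cores.

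By induction on $i$, we have $(\hat A^i(x\circ\pi))_c=(A^ix)_{\pi(c)}$ for every copy $c$ of lag at most $\tau-i$. This proves (O1). ∎

For admissible classes, all constructions in this section take polynomial time. For planar graphs, Lemma 6 also follows from the stencil argument, using breadth-first layers and a Lipton–Tarjan cycle [20] to cut the middle. Every separator is then found in near-linear time. The recursions are balanced, so the symbolic phase of Theorem 1 takes $\tilde O(n)$ time on planar and stencil graphs.

## 6 Operation Count Analysis

### 6.1 A Single Column

Let the graph of $A$ belong to an admissible class, and let $T\le n$ exceed a large constant. Set
$$s=\lfloor T^{1/45}\rfloor,\qquad r=s^{16},\qquad \tau=sr,\qquad N=s\tau^2=s^3r^2,\qquad L=s^4 .$$
Then $L\tau/r=r^{5/16}$, so Lemma 2 applies to $L$ vectors of degree less than $\tau$. Moreover, $NL=s^{39}\le n$.

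We first show that the ports can be advanced by $\tau$ steps for the price of about $r$ sparse products.

**Lemma 8.** *Let $Y\subseteq V$ with $|Y|=O(n/r)$. After $\tilde O(ns^{44})$ preprocessing operations, $((I-zA)^{-1})_{YY}$ can be applied to any vector modulo $z^\tau$ in $O^*(nr)$ operations.*

*Proof.* Apply Lemma 7 with weight $1+r$ on $Y$ and weight $1$ elsewhere. Extend the given vector $f$ by zeros. By (O1), it suffices to solve (1) for $\hat f=f\circ\pi$ and read $\hat u$ on $o(Y)$.

*Borders.* We have $b=\tilde O(\tau)$ and $|\Gamma|=\tilde O(n\tau/N)$. To form $\hat S$, run $\tau$ sparse products in each leaf for each border vertex. This costs $\tilde O(n\tau^2)=\tilde O(ns^{34})$, which also bounds the cost of the factorization. Afterwards, a solve with $\hat S$ costs
$$\tilde O(|\Gamma|b\tau)=\tilde O(n\tau^3/N)=\tilde O(nr).$$

*Leaves.* Equation (1) visits all leaves once before this solve and once after it. Each visit applies $(I-zA')^{-1}$ for a matrix $A'$ on $J\cup W$. In the first visit, $A'$ keeps only the blocks $\hat A_{JJ}$ and $\hat A_{WJ}$, and the input is $(\hat f_J,0)$. In the second, it keeps only $\hat A_{JJ}$ and $\hat A_{JW}$, and the input is $(\hat f_J,\hat u_W)$.

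Both inputs are supported on
$$Y_0=W\cup(J\cap\pi^{-1}(Y)),$$
and only outputs on $Y_0$ are needed. By (O3), the graph of $A'$ is isomorphic to a subgraph of $G$. We have $|J|\le N$ and $|Y_0|\le b+N/r$. Lemma 5 therefore gives an $r^2$-division of size $\tilde O(s^3)$ whose ports include $Y_0$.

Each visit is thus one solve with a port system of order $a=\tilde O(s^3r)$. Multiplying this system by $L$ vectors costs $O^*(s^3r^3)$. Solve the systems in groups of $L$ with Algorithm 1. By Lemma 3 and (K2), a group costs
$$O^*(Ls^3r^3+\tau a^2)=O^*(s^7r^3)=O^*(NLr).$$
There are $\tilde O(n/(NL))$ groups, because $NL\le n$. The total is $O^*(nr)$.

Constructing the port systems costs $\tilde O((n/r^2)r^{2\omega})=\tilde O(ns^{44})$. Constructing the matrices $Q$ costs $\tilde O((n/N)\tau a^3)=\tilde O(ns^{39})$. ∎

**Theorem 1.** *Let $A\in\mathbb F^{n\times n}$ have a $K_h$-minor-free graph for fixed $h$, or a stencil graph of fixed radius. Let $x,y\in\mathbb F^n$, and let $q$ have degree at most $T$, where $1\le T\le n$. Then $q(A)x$ and all moments $y^\top A^tx$ with $t\le T$ can be computed deterministically in $\tilde O(nT^{0.98})$ field operations, including numerical preprocessing.*

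*Proof.* For bounded $T$, iterate directly. Otherwise, use the parameters above and take an $r^2$-division of $G$ from Lemma 5 with $Y_0=\emptyset$. The proof of that lemma gives $|Y|=O(n/r)$.

By Lemma 1, it suffices to solve with the port system $P$ of this division modulo $z^{T+1}$. The reduction and the construction of $P$ cost $\tilde O(ns^{44}+nT/r)$. We verify the hypotheses of Lemma 4 with $c=O^*(n/s)$.

Multiplying $P$ by a vector of degree less than $\tau$ costs $O^*(nr)=O^*(n\tau/s)$. A longer vector is cut into segments of length $\tau$, which gives the first hypothesis.

To apply $P^{-1}$ modulo $z^\tau$, use (4). The application of $S^{-1}$ costs $O^*(nr)$ by Lemma 8. The products with all $E_R$ cost $O^*(nr)$ by Lemma 2. For the two applications of all $D_R^{-1}$, use Algorithm 1 on groups of $L$ regions. A group costs $O^*(Lr^3+\tau r^2)=O^*(Lr^3)$, so the total is again $O^*(nr)$. The preprocessing for these groups costs $\tilde O(n\tau r)=\tilde O(ns^{33})$.

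The overall cost is
$$O^*(nT/s)+\tilde O(ns^{44})=\tilde O(nT^{44/45+0.001}),$$
and $44/45+0.001<0.98$. ∎

The algorithm never forms the Krylov basis, which has $nT$ entries. It can still compute the result of a Krylov method.

**Corollary 1.** *Let $A$ be as in Theorem 1 and real symmetric positive definite. Suppose that $2T\le n$ and that $f,Af,\dots,A^{T-1}f$ are independent. The $T$-th conjugate gradient iterate for $Ax=f$, started at zero, can be computed in $\tilde O(nT^{0.98})$ exact operations.*

*Proof.* Compute $m_i=f^\top A^if$ for $i<2T$. The iterate is $q(A)f$, where $\deg q<T$ and $\sum_jm_{i+j+1}q_j=m_i$ for $0\le i<T$. This nonsingular Hankel system can be solved in $\tilde O(T)$ operations [3]. Apply Theorem 1 again. ∎

### 6.2 Many Columns

In the setting of [11], the operand has $k$ columns. These already supply a batch, so neither overlays nor Algorithm 1 are needed, and any strongly sublinear separators suffice.

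**Theorem 2.** *Let the graph of $A$ belong to a fixed class with $n^\sigma$-separators, $0<\sigma<1$. Let $X\in\mathbb F^{n\times k}$ and $\deg q\le T$, with $1\le T,k\le n$. For some $\varepsilon>0$ depending on $\sigma$ and $\mathbb F$, the product $q(A)X$ can be computed in*
$$\tilde O\big(nTk/\min(T,k)^\varepsilon\big)$$
*field operations. If $\sigma=1/2$ and $k\le\sqrt n$, then $\tilde O(nTk^{0.375}+nk^3)$ operations suffice.*

*Proof.* Take a $d$-division and put $p=\lceil d^\sigma\rceil$. Expand every $H_R$ modulo $z^{T+1}$, at cost (3) per column of $H_R$. Applying $S$ to $k$ columns modulo $z^w$ then costs $\tilde O((n/d)\,w\,\mathsf{MM}(p,k))$. Since $S(0)=I$, Lemma 4 applies with $\tau=1$.

Together with Lemma 1, and using $\mathsf{MM}(p,k)=\Omega(p^2+pk)$, the total cost is
$$\tilde O\big(nd^{\omega-1}+nd(p+k)+nT\,\mathsf{MM}(p,k)/d\big).$$

For the first claim, take $\kappa\ge2$ from (K3) with $\gamma=1-\sigma$, and put $d=\lfloor\min(T,k)^{1/\kappa}\rfloor$. The last term is $\tilde O(nTk\,d^{-(1-\sigma)^2})$. The other terms are $\tilde O(nTk/d)$. For the second claim, put $d=k^2$ and use (K1). ∎

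### 6.3 Lower Bounds

Fast matrix multiplication cannot be avoided in Theorem 1. The reduction uses a planar version of a systolic array [17].

**Theorem 3.** *Suppose that $A^Tx$ can be computed in $\tilde O(nT^\gamma)$ operations whenever $T\le n$ and $A$ has a planar graph. Then two $m\times m$ matrices can be multiplied in $\tilde O(m^{2+\gamma})$ operations.*

*Proof.* We compute $B^\top C$. View $A$ as a weighted digraph in which values move along one edge per step.

Build an $m\times m$ array of cells. Cell $(i,j)$ receives $a$ from the left and $c$ from above. After one step, its three middle vertices hold $a$, $a+c$ and $c$. After a second step, its lower output holds $(a+c)+(B_{ij}-1)a=c+B_{ij}a$, and its right output holds $(a+c)-c=a$. The cell can be drawn without crossings. Identify its outputs with the inputs of the adjacent cells.

Feed row $i$ through a directed path on which $C_{il}$ starts at distance $2i+l$ from the first input. All other initial values are zero. The contribution $B_{ij}C_{il}$ reaches the bottom of column $j$ at time
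$$(2i+l)+2(j-1)+2(m-i+1)=l+2j+2m,$$
which does not depend on $i$. So the value there at that time is $(B^\top C)_{jl}$.

Attach a directed path of length $5m$ below each column. For $T=5m$, the vector $A^Tx$ contains every entry of $B^\top C$. The graph is planar and has $O(m^2)$ vertices. ∎

## 7 Data Movement Analysis

Consider a fast memory of $M$ words and an unbounded slow memory. We count transferred words, again excluding the symbolic phase. Here the overlay alone gives an improvement, without fast matrix multiplication.

**Theorem 4.** *If the graph of $A$ belongs to an admissible class, then $A^Tx$ can be computed with $\tilde O(n+nT/M^{1/3})$ transfers, for every $T$.*

*Proof.* If the problem fits in fast memory, then $O(n)$ transfers suffice. Up to a constant factor, we may therefore assume $M\le n$. Put $\tau=\lfloor M^{1/3}/\log^4n\rfloor$. If $\tau=0$, direct iteration meets the bound.

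Otherwise, apply Lemma 7 with unit weights and $N=\lfloor M/\log n\rfloor$, and work modulo $z^{\tau+1}$. A leaf with its border has $O(N)$ nonzeros. A $b\times b$ matrix of series has $O(\tau^3\log^6n)=o(M)$ words. So each leaf's contribution to $\hat S$ can be computed inside fast memory, and so can the elimination of each non-leaf bag. There are $\tilde O(n/N)$ nodes, so forming and factoring $\hat S$ takes $\tilde O(n)$ transfers.

To advance $j\le\tau$ steps, evaluate (1) for the constant vector $\hat f=x\circ\pi$ and keep the coefficient of $z^j$. Process each leaf by time stepping inside fast memory, storing only its current vector and the series on its border. The two passes over the leaves take $\tilde O(n)$ transfers. The solve with $\hat S$ takes
$$O(|\Gamma|b\tau)=\tilde O(n\tau^3/N)=\tilde O(n)$$
transfers. Repeat this $\lceil T/\tau\rceil$ times. ∎

Theorem 1 gives a second bound of $\tilde O(nT^{0.98})$ transfers for $T\le n$, even with constant fast memory. When $T^{0.02}$ exceeds $\sqrt M$ by a large enough polylogarithmic factor, this falls below the Hong–Kung bound $\Omega(nT/\sqrt M)$ for two-dimensional grids [13]. That bound constrains schedules of the step-by-step computation, which our algorithm does not perform.

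## 8 Conclusion

For every minor-free sparse matrix, $T\le n$ linear iterations can be carried out in $\tilde O(nT^{0.98})$ exact operations. Nested borders make the subdomains independent, and batch inversion lets them share their sequential work.

We have not determined the best exponent. By Theorem 3, it lies between the exponent of matrix multiplication minus two and $0.98$. For three-dimensional meshes with arbitrary entries, our savings require many columns, and we do not resolve the single-column case. It also remains to be seen whether the method has a numerically stable version.
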